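\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{The price of compression: Sharp thresholds in the free monoid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A set of macros in the free monoid on $n\ge2$ letters has expansion $f(s)$ if $f(s)$ is the largest length up to which every word is a product of at most $s$ letters and macros.
Suppose that at most a fraction $\delta(\ell)$ of the words of each length $\ell$ may be macros.
Aksenov, Bodnia, Freedman and Mulligan showed that exponentially small $\delta$ forces linear expansion, while $\delta$ of order $1/\log\ell$ permits expansion $e^{c\sqrt s}$.
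We find the exact threshold: for arbitrary $\delta$, superlinear expansion is possible if and only if $\sum\ell\,\delta(\ell)=\infty$.
We then study $\delta$ of order $\ell^{-\alpha}$.
For $0<\alpha<1$ and a suitable implied constant, every word can be written with $\lceil1/(1-\alpha)\rceil$ generators, and no smaller number suffices.
The best expansion is $(\Theta(s\log s))^s$ for $\alpha=1$ and $\exp\Theta(s^{\log_2(2/\alpha)})$ for $1<\alpha<2$.
For $\delta=\beta\ell^{-2}$ it lies between two superlinear powers of $s$, whose exponents are both $(\frac12+o(1))\log_2\beta$ as $\beta\to\infty$.
\end{abstract}

\maketitle

\section{Introduction}

In this paper we ask how many strings must be given names before every string has a much shorter description.
The answer is governed by a single series.

The question comes from the work of Aksenov, Bodnia, Freedman and Mulligan \cite{ABFM}, who model a deduction by a word in a monoid and a definition by an extra generator, called a \emph{macro}.
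Their central theoretical finding is a contrast.
In the free abelian monoid $A_n$, a few macros go a long way, as decimal notation shows.
In the free monoid $F_n$, compression is expensive.
Two theorems describe the expense.
With polynomially many macros of each length, $s$ generators cover a ball of radius only $O(s)$ \cite[Theorem 4]{ABFM}; the December 2026 revision extends this to $O(b^\ell)$ macros of length $\ell$, for any $b<n$ \cite[Remark 4]{ABFM}.
On the other hand, a suitable fraction $O(1/\log\ell)$ of the words of length $\ell$ gives radius $e^{c\sqrt s}$ \cite[Theorem 5]{ABFM}.
The model has since been used to study learning and language generation \cite{Yam,LHS}, but we know of no sharper bounds for $F_n$.
They leave open the densities between $e^{-c\ell}$ and $1/\log\ell$.

We strengthen both theorems until they meet.
Allow at most a fraction $\delta(\ell)$ of the words of length $\ell$ to be macros.
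Our main result (Theorem~\ref{thm:threshold}) is that, for $n\ge2$,
\[
\text{superlinear expansion is possible}\quad\Longleftrightarrow\quad\sum_\ell\ell\,\delta(\ell)=\infty.
\]
No monotonicity or other regularity of $\delta$ is assumed.

Above the threshold, expansion improves quickly.
Density $\beta\ell^{-2}$ permits a superlinear power of $s$, but only polynomial expansion (Theorem~\ref{thm:square}).
For $1<\alpha<2$, the best expansion at density $\beta\ell^{-\alpha}$ is $\exp\Theta(s^{\log_2(2/\alpha)})$ (Theorem~\ref{thm:stretched}), so the rate $e^{c\sqrt s}$ of \cite{ABFM} belongs to the density $\ell^{-\sqrt2}$.
At density $\beta/\ell$ the best expansion is $(\Theta(s\log s))^s$ (Theorem~\ref{thm:harmonic}).
Finally, $F_n$ has an analogue of Waring's theorem: for each $k\ge2$, some macro set of density $O(\ell^{-1+1/k})$ writes every word with at most $k$ generators, and this order of density is optimal (Theorem~\ref{thm:waring}).

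The proofs borrow from three sources.
Our constructions locate themselves inside a word by means of a small unavoidable set of substrings, taken from the theory of minimizers \cite{SWA,RHH,ZKM1,ZKM2}.
Theorem~\ref{thm:waring} splits numbers into digits as in the thin additive bases of Raikov and St\"ohr (see \cite{Nat}); a related covering problem for languages of zero entropy is studied in \cite{CFPZ}.
The list of regimes parallels the one known for distances in long-range percolation \cite{BB,BKPS,CGS,Bis,BL,DS}, and we adapt arguments of Coppersmith, Gamarnik and Sviridenko \cite{CGS}, Biskup \cite{Bis} and Trapman \cite{Tra}.
Those results concern typical graphs with independent edges.
Here overlapping macros can be strongly correlated, and every word must be compressed.

Section~\ref{sec:models} sets up the model and proves Theorems~\ref{thm:threshold}--\ref{thm:stretched}.
Section~\ref{sec:discussion} interprets them, and Section~\ref{sec:outlook} records what remains open.
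Appendix~\ref{sec:appendix} treats the boundary exponents $\alpha=1$ and $\alpha=2$.

\section{The Monoid Model}\label{sec:models}

Fix $n\ge2$, and let $F_n$ be the free monoid on a set $G$ of $n$ letters.
Write $|w|$ for the length of a word, $S_\ell$ for the set of words of length $\ell$, and $w(i,j]$ for the substring of $w$ in positions $i+1,\dots,j$.
A \emph{macro set} $M$ is any set of words of length at least $2$.
Its \emph{density} is
\[
\rho(\ell)=|M\cap S_\ell|/n^\ell\qquad(\ell\ge2).
\]
Put $G'=G\cup M$, and let $|w|_{G'}$, the \emph{cost} of $w$, be the least number of elements of $G'$ with product $w$.
The worst cost up to length $r$, and the \emph{expansion function} of \cite{ABFM}, are
\[
D(r)=\max\{|w|_{G'}:|w|\le r\},\qquad f_{G'}(s)=\sup\{r\in\N:D(r)\le s\}.
\]
We allow real $r\ge0$ in $D(r)$.
Always $f_{G'}(s)\ge s$.
Logarithms without a base are natural, and unspecified positive constants may depend on $n,\alpha,\beta,k$.
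Table~\ref{tab:results} collects the results.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
Allowed density & Best expansion $f_{G'}(s)$ & Theorem\\
\hline
$O(\ell^{-\alpha})$, $0<\alpha<1$ & $\infty$ exactly when $s\ge1/(1-\alpha)$ & \ref{thm:waring}\\
$\beta\ell^{-1}$ & $(\Theta(s\log s))^s$ & \ref{thm:harmonic}\\
$\beta\ell^{-\alpha}$, $1<\alpha<2$ & $\exp\Theta(s^{\log_2(2/\alpha)})$ & \ref{thm:stretched}\\
$\beta\ell^{-2}$ & between $s^{1+c}$ and $s^{C}$ & \ref{thm:square}\\
\hline
any $\delta$ with $\sum\ell\,\delta(\ell)=\infty$ & superlinear & \ref{thm:threshold}\\
any $\delta$ with $\sum\ell\,\delta(\ell)<\infty$ & $\Theta(s)$ & \ref{thm:threshold}\\
\hline
\end{tabular}
\medskip
\caption{What each density can achieve in $F_n$, $n\ge2$. The constant $\beta>0$ is arbitrary, and growth rates refer to $s\to\infty$.}
\label{tab:results}
\end{table}

\subsection{Anchors}

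A macro has no way of knowing where it sits in the surrounding word.
The following lemma supplies landmarks that it can carry with it.
The lemma is essentially known \cite{ZKM1,ZKM2}; we prove the form that we need.

\begin{lemma}[Anchors]\label{lem:anchor}
For every sufficiently large $m$ there is a set $U_m\subseteq S_m$ with $|U_m|\le3n^m/m$ such that every word of length $2m$ has a substring in $U_m$.
For any set $\Gamma$ with $1\le|\Gamma|\le m^2$, there is a labelling $\varphi:U_m\to\Gamma$ that uses each label at most $4n^m/(m|\Gamma|)$ times.
\end{lemma}

\begin{proof}
Let $h=\lceil4\log_nm\rceil$ and order $S_h$ uniformly at random.
Put $z\in S_m$ in $U_m$ if the least of its substrings of length $h$ occurs as a prefix or a suffix of $z$.
If $|w|=2m$ and $w(i,i+h]$ is its least substring of length $h$, then $U_m$ contains $w(i,i+m]$ when $i\le m$, and $w(i+h-m,i+h]$ when $i>m$.

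In a uniform word, the substrings of length $h$ at two given positions agree with probability $n^{-h}$, since each letter of the later one is prescribed by an earlier letter.
So at most a fraction $m^2n^{-h}\le m^{-2}$ of $S_m$ has a repeated substring of length $h$.
Every other word lies in $U_m$ with probability $2/(m-h+1)$.
Hence some order gives $|U_m|\le3n^m/m$.
Distributing the labels as evenly as possible uses each at most $|U_m|/|\Gamma|+1$ times, which suffices once $n^m\ge m^3$.
\end{proof}

We call the elements of $U_m$ \emph{anchors}.

\subsection{The Threshold}

\begin{theorem}[Superlinear expansion is possible exactly when a series diverges]\label{thm:threshold}
Let $n\ge2$, and let $\delta:\{2,3,\dots\}\to[0,1]$ be any function.
\begin{enumerate}
\item[(a)] If $\sum\ell\,\delta(\ell)<\infty$, then every macro set with $\rho\le\delta$ satisfies $f_{G'}(s)\le2Ls$ for all $s$. Here $L\ge1$ is any integer with $\sum_{\ell>L}\ell\,\delta(\ell)\le1/2$.
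\item[(b)] If $\sum\ell\,\delta(\ell)=\infty$, then some macro set with $\rho\le\delta$ satisfies $f_{G'}(s)/s\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part (a).}
We bound the total length of the long macros, as is done for long edges in \cite{CGS}.
In a uniform word of length $r$, a given position lies in an occurrence of a macro longer than $L$ with probability at most $\sum_{\ell>L}\ell\rho(\ell)\le1/2$.
So some word of length $r$ has at least $r/2$ positions that lie in no such occurrence.
Any factorization covers these by generators of length at most $L$.
Thus $D(r)\ge r/(2L)$.

\textbf{Part (b).}
Half of the allowance will compress most words.
The other half will turn the remaining words of selected lengths into macros.

\medskip
\noindent\textbf{Step 1: macros at one scale.}
Fix a large $j_0$.
For $j\ge j_0$ write $m=2^j$ and $\sigma_j=\sum_{m<\ell\le2m}\ell\,\delta(\ell)$.
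List $U_m$ in uniformly random order, independently for each $j$.
For $\ell=m+1,\dots,2m$ in turn, assign the next $\lfloor\delta(\ell)n^m/2\rfloor$ anchors to $\ell$, stopping if the list runs out.
Let $R_j$ consist, for each such $\ell$, of the words of length $\ell$ that begin with an anchor assigned to $\ell$.
The set $R=\bigcup_jR_j$ always has density at most $\delta/2$.

We have
\[
\frac1{|U_m|}\sum_{m<\ell\le2m}\Bigl\lfloor\frac{\delta(\ell)n^m}{2}\Bigr\rfloor
\ge\frac{m}{3n^m}\Bigl(\frac{\sigma_jn^m}{4m}-m\Bigr).
\]
Hence each anchor is assigned with probability at least
\[
\pi_j=\min\bigl\{\tfrac12,\ \max\{0,\ \sigma_j/12-m^2n^{-m}\}\bigr\}.
\]
Since $\sum\sigma_j=\infty$ and the terms $m^2n^{-m}$ are summable, $\sum\pi_j=\infty$.
Therefore
\[
\mu_j:=\prod_{j_0\le i<j}(1-\pi_i/6)\longrightarrow0.
\]

\medskip
\noindent\textbf{Step 2: the savings multiply.}
Let $|w|_j$ be the cost of $w$ with respect to $G\cup\bigcup_{j_0\le i<j}R_i$.
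We claim that every word $w$, including the empty word, satisfies
\begin{equation}\label{eq:mean}
\E|w|_j+1\le\mu_j\bigl(|w|+2^{j-1}\bigr).
\end{equation}
This is clear for $j=j_0$.
Assume it for $j$, and let $m=2^j$.
Cut $\lfloor|w|/(3m)\rfloor$ disjoint blocks of length $3m$ from $w$, and fix an anchor within the first $2m$ letters of each.
If that anchor is assigned, it begins an element of $R_j$ that lies inside its block.
Let $N$ be the number of blocks in which this happens, so that $\E N\ge\pi_j(|w|/(3m)-1)$.

Removing these $N$ macros leaves words $g_0,\dots,g_N$ of total length at most $|w|-Nm$, and
\[
|w|_{j+1}+1\le\sum_{i=0}^N\bigl(|g_i|_j+1\bigr).
\]
The $g_i$ are determined by $w$ and $R_j$, which is independent of the earlier scales.
Conditioning on $R_j$ and applying \eqref{eq:mean} to each $g_i$ gives
\begin{align*}
\E|w|_{j+1}+1
&\le\mu_j\Bigl(|w|+\frac m2-\frac m2\,\E N\Bigr)\\
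&\le\mu_j\Bigl(\bigl(1-\frac{\pi_j}6\bigr)|w|+\frac{1+\pi_j}2\,m\Bigr)
\le\mu_{j+1}(|w|+m).
\end{align*}
The last inequality uses $\pi_j\le1/2$.
This proves \eqref{eq:mean}.

\medskip
\noindent\textbf{Step 3: fixing the random choices.}
Let $Y_j$ be the average of $2^{-j}|w|_{G\cup R}$ over $w\in S_{2^j}$.
By \eqref{eq:mean}, $\E Y_j\le2\mu_j$, so $\Pr(Y_j>\sqrt{\mu_j})\le2\sqrt{\mu_j}$.
Choose an infinite set $J$ with $\sum_{j\in J}\sqrt{\mu_j}<\infty$.
By the Borel--Cantelli lemma we may fix $R$, and discard finitely many elements of $J$, so that $Y_j\le\sqrt{\mu_j}$ for all $j\in J$.

\medskip
\noindent\textbf{Step 4: from most words to all words.}
Infinitely many $\ell$ have $\delta(\ell)\ge\ell^{-3}$, since otherwise $\sum\ell\,\delta(\ell)$ would converge.
Choose distinct such lengths $L_j\ge2^{4j}$ for $j\in J$.

Write $m=2^j$ and $L=L_j$.
A uniform word of length $L$ consists of $q=\lfloor L/m\rfloor\ge L/(2m)$ independent blocks of length $m$, followed by fewer than $m\le L/m$ letters.
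With respect to $G\cup R$, each block has cost in $[0,m]$ and mean cost at most $m\sqrt{\mu_j}$.
By Hoeffding's inequality, the sum of these costs exceeds its mean by more than $q$ with probability at most $\exp(-2q/m^2)\le\exp(-L^{1/4})$.
So, with $\varepsilon_j=\sqrt{\mu_j}+2^{1-j}$, the set
\[
E_j=\{w\in S_{L_j}:|w|_{G\cup R}>\varepsilon_jL_j\}
\]
is a fraction at most $\exp(-L_j^{1/4})$ of $S_{L_j}$.
After discarding finitely many more $j$, this is at most $L_j^{-3}/2\le\delta(L_j)/2$.

Let $M=R\cup\bigcup_{j\in J}E_j$.
Then $\rho\le\delta$, and every word of length $L_j$ has cost at most $\varepsilon_jL_j$.
Cutting an arbitrary word into blocks of this length gives
\begin{equation}\label{eq:worst}
D(r)\le\varepsilon_jr+L_j\qquad(r\ge0,\ j\in J).
\end{equation}
As $\varepsilon_j\to0$, we obtain $D(r)/r\to0$, and hence $f_{G'}(s)/s\to\infty$.
\end{proof}

\begin{remark}
With $n^\ell/(\ell^2\log\ell)$ macros of each length $\ell$, superlinear expansion is possible.
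With $n^\ell/(\ell^2\log^{1+\varepsilon}\ell)$, for any $\varepsilon>0$, it is not.
Part (a) includes the linear growth established in \cite[Theorem 4 and Remark 4]{ABFM}.
\end{remark}

\subsection{Infinite Expansion}

Give each word $w$ the multiplicative weight $n^{-|w|}$.
If $f_{G'}(s)\ge r$, each word of length at most $r$ is a product of exactly $s$ factors, each of which is empty, a letter, or a macro of length at most $r$.
Comparing total weights gives
\begin{equation}\label{eq:count}
r+1\le\Bigl(2+\sum_{\ell=2}^r\rho(\ell)\Bigr)^s.
\end{equation}
For fixed $s$, this bound predicts the right order of density.

\begin{theorem}[Density $\ell^{-1+1/k}$ gives infinite expansion in $k$ steps]\label{thm:waring}
For all integers $n,k\ge2$ there is a macro set in $F_n$ with
\[
\rho(\ell)\le C\ell^{-1+1/k}\quad\text{for all }\ell\ge2,
\qquad\text{and}\qquad f_{G'}(k)=\infty.
\]
Conversely, for any macro set and any $k\ge1$, if $f_{G'}(k)=\infty$ then $\limsup\ell^{1-1/k}\rho(\ell)\ge1/k$.
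\end{theorem}

\begin{proof}
If $f_{G'}(k)=\infty$, then \eqref{eq:count} gives $\sum_{\ell\le r}\rho(\ell)\ge r^{1/k}-2$ for every $r$.
Since $\sum_{\ell\le r}\ell^{-1+1/k}\sim kr^{1/k}$, the converse follows.

\textbf{The macros.}
Let $K=3k2^k$, and let $b_0$ be a large power of two.
For each power of two $b\ge b_0$, put $m=b^k$ and take a labelling $\varphi:U_m\to\Z/m\Z$ from Lemma~\ref{lem:anchor}.
Let
\[
\Delta=\{db^i:0\le d<b,\ 0\le i<k\}\subseteq\Z/m\Z.
\]
By base $b$ expansion, every residue is a sum of $k$ elements of $\Delta$.
Let $M_b$ consist of the words $y$ with $|y|<Km$ that contain an anchor $z\in U_m$ with $|y|-\varphi(z)\in\Delta$.
Let $M$ be the union of the $M_b$, together with all words of length between $2$ and $3kb_0^k$.

\textbf{Density bound.}
For a given length $\ell<Km$ there are at most $Km$ positions for $z$ and at most $kb$ admissible labels.
So $M_b$ has density at most
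\[
Km\cdot kb\cdot\frac4{m^2}=4kKm^{-1+1/k}\le4kK^2\ell^{-1+1/k}.
\]
Only scales with $\ell/K<m\le\ell$ contribute, and there are at most $1+\log_2K$ of them.
The finitely many short words affect only the constant $C$.

\textbf{Factorization.}
Let $|w|\ge3kb_0^k$, and choose $b$ with $3km\le|w|<Km$.
For $i=1,\dots,k$, pick an anchor $z_i$ in $w(3m(i-1),\,3m(i-1)+2m]$.
Write
\[
|w|-\sum_{i=1}^k\varphi(z_i)\equiv e_1+\dots+e_k\pmod m,\qquad e_i\in\Delta.
\]
At least $m$ letters separate consecutive anchors.
Working from left to right, we can therefore cut $w=y_1\cdots y_k$ so that each $y_i$ contains $z_i$, and $|y_i|\equiv\varphi(z_i)+e_i$ for $i<k$.
The displayed congruence gives the same relation for $i=k$.
Thus every $y_i$ lies in $M_b$.
\end{proof}

\begin{remark}
For $k=2$, every word is a product of at most two generators from a set of density $O(\ell^{-1/2})$.
Compared with \cite[Theorem 5]{ABFM}, the macros are polynomially sparser, and the cost of a word of length $r$ falls from $O(\log^2r)$ to $2$.
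\end{remark}

\subsection{Stretched Exponential Expansion}

We need one lemma for each direction.
The first places a macro across almost all of any given word.
Iterating it produces, in every word, a binary hierarchy of the kind that Biskup \cite{Bis} finds in a typical percolation graph.

\begin{lemma}[One macro covers all but the ends]\label{lem:split}
Suppose that $1<\alpha<2$ and $\beta>0$, or that $\alpha=2$ and $\beta\ge4096$.
There are a macro set with $\rho(\ell)\le\beta\ell^{-\alpha}$ and a constant $r_0$ such that
\[
D(r)\le\max\bigl\{r_0,\ 1+2D(16\beta^{-1/2}r^{\alpha/2})\bigr\}\qquad(r\ge0).
\]
\end{lemma}

\begin{proof}
For each sufficiently large power of two $P$, let $m=P/8$ and $p=\lceil8\beta^{-1/2}P^{\alpha/2}\rceil$.
The hypotheses give $p\le m$.
Take a labelling $\varphi:U_m\to(\Z/p\Z)^2$ from Lemma~\ref{lem:anchor}.
Let $M_P$ consist of the words $xzy$ with length in $(P/4,P]$ such that $z\in U_m$ and $(|x|,|y|)\equiv\varphi(z)\pmod p$.
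The length $\ell$ of the word and the position of $z$ determine the required label.
So $M_P$ has density at most
\[
P\cdot\frac4{mp^2}=\frac{32}{p^2}\le\frac\beta2P^{-\alpha}\le\frac\beta2\ell^{-\alpha}.
\]
Each length occurs for at most two values of $P$, so $M=\bigcup_PM_P$ has the required density.

Let $P/2<|w|\le P$.
An anchor in $w(m,3m]$ has at least $m\ge p$ letters on each side.
Deleting fewer than $p$ letters from each end of $w$, we can meet both congruences.
The remaining word is longer than $P/2-2m=P/4$, so it belongs to $M_P$.
Each deleted end has length at most $p-1\le16\beta^{-1/2}|w|^{\alpha/2}$.
Words too short for this argument have bounded cost.
\end{proof}

For upper bounds, fix any macro set and let $X$ be an infinite word with independent uniform letters.
A \emph{path} is a sequence $i_0<\dots<i_t$ of nonnegative integers in which every \emph{step} $X(i_{h-1},i_h]$ belongs to $G'$.
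Let $d(i,j)$ be the least number of steps in a path from $i$ to $j$.
Let $d_L(i,j)$ be the same minimum over paths whose steps have length at most $L$.
Both depend only on $X(i,j]$.
For integers $u\ge1$ define
\[
V(u)=\sum_{r\ge0}\Pr\bigl(d(0,r)<u\bigr),\qquad
v_u=\sum_{r\ge0}\Pr\bigl(d(0,r)=u-1\bigr),
\]
and define $V_L(u)$ like $V(u)$, with $d_L$ in place of $d$.
Then $V(u)=v_1+\dots+v_u$ and $V(1)=1$.
Each $r\le f_{G'}(s)$ contributes $1$ to $V(s+1)$, so
\begin{equation}\label{eq:fV}
f_{G'}(s)\le V(s+1).
\end{equation}
The next inequality is a version of Trapman's decomposition at a long edge \cite{Tra}.

\begin{lemma}[Cutting at a long macro]\label{lem:cut}
For every integer $u\ge1$ and real $L\ge1$,
\[
V(u)\le V_L(u)+\Bigl(\sum_{\ell>L}\rho(\ell)\Bigr)\sum_{\substack{i,j\ge1\\ i+j\le u}}v_iv_j.
\]
\end{lemma}

\begin{proof}
If $d(0,r)<u\le d_L(0,r)$, a shortest path has a step of some length $\ell>L$.
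So for some $x$ we have $X(x,x+\ell]\in M$ and $d(0,x)+d(x+\ell,r)\le u-2$.
For fixed $x,\ell,r$, the three substrings involved are independent.
Sum over $x,\ell,r$ and the values of the two distances.
\end{proof}

\begin{theorem}[Density $\ell^{-\alpha}$ gives stretched exponential expansion]\label{thm:stretched}
Let $n\ge2$, $1<\alpha<2$ and $\beta>0$, and put $\kappa=\log_2(2/\alpha)$.
Every macro set with $\rho(\ell)\le\beta\ell^{-\alpha}$ satisfies
\[
f_{G'}(s)\le\exp(Cs^\kappa)\qquad(s\ge1).
\]
Some such macro set satisfies $f_{G'}(s)\ge\exp(cs^\kappa)$ for all large $s$.
\end{theorem}

\begin{proof}
\textbf{Lower bound.}
Take the macro set of Lemma~\ref{lem:split}.
Let $B=16\beta^{-1/2}$ and $x_i=B^{2/(2-\alpha)}\exp((2/\alpha)^i)$.
Then $Bx_{i+1}^{\alpha/2}=x_i$, so induction gives $D(x_i)+1\le C_12^i$.
Taking $i=\lfloor\log_2(s/C_1)\rfloor$ yields $f_{G'}(s)\ge\lfloor x_i\rfloor\ge\exp(cs^\kappa)$ for large $s$.

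\textbf{Upper bound.}
For $u\ge2$ let $Q=\max\{V(i)V(j):i,j\ge1,\ i+j=u\}\ge1$.
The last sum in Lemma~\ref{lem:cut} equals $\sum_{i<u}v_iV(u-i)\le uQ$.
Also $V_L(u)\le uL$ and $\sum_{\ell>L}\rho(\ell)=O(L^{1-\alpha})$.
Choosing $L=Q^{1/\alpha}$ shows inductively that $V(u)$ is finite and that, for a constant $C_0\ge1$,
\begin{equation}\label{eq:rec}
\log V(u)\le\log(C_0u)+\frac1\alpha\max_{i+j=u}\bigl(\log V(i)+\log V(j)\bigr).
\end{equation}

Unfold \eqref{eq:rec} into a binary tree.
The root has label $u$, and a node with label at least $2$ has two children, labelled by a maximizing pair $i,j$.
The leaves have label $1$, and $\log V(1)=0$.
Writing $h(\nu)$ for the depth of a node and $u_\nu$ for its label, we obtain
\[
\log V(u)\le\sum_{\nu\text{ internal}}\alpha^{-h(\nu)}\log(C_0u_\nu).
\]

Fix $t\ge1$ and consider the nodes with labels in $[2^t,2^{t+1})$.
Each has at most one child of this kind, so they form disjoint descending chains.
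Let $T$ be the set of top nodes of the maximal chains.
Labels decrease along branches, so no element of $T$ is an ancestor of another.
Hence $|T|\le u/2^t$ and $\sum_{\nu\in T}2^{-h(\nu)}\le1$.
Since $\alpha=2^{1-\kappa}$, H\"older's inequality gives
\[
\sum_{\nu\in T}\alpha^{-h(\nu)}\le|T|^\kappa\Bigl(\sum_{\nu\in T}2^{-h(\nu)}\Bigr)^{1-\kappa}\le(u/2^t)^\kappa.
\]
Summing down each chain multiplies this by at most $\alpha/(\alpha-1)$.
Therefore
\[
\log V(u)\le\frac\alpha{\alpha-1}\,u^\kappa\sum_{t\ge1}2^{-t\kappa}\log(C_02^{t+1})=O(u^\kappa),
\]
and \eqref{eq:fV} completes the proof.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Why percolation appears}

Join $i$ to $j$ whenever $X(i,j]$ is a generator.
This gives an oriented random graph in which an edge of length $\ell\ge2$ is present with probability $\rho(\ell)$.
For unoriented graphs on the line with independent edges of probability about $\beta\ell^{-\alpha}$, the typical distance between points $r$ apart is bounded for $\alpha<1$ \cite{BKPS}, of order $\log r/\log\log r$ for $\alpha=1$ \cite{CGS,Wu}, of order $(\log r)^{1/\kappa}$ for $1<\alpha<2$ \cite{Bis,BL}, a power of $r$ for $\alpha=2$ \cite{DS,Bau}, and linear for $\alpha>2$ \cite{BB}.

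The designer of a macro set has an advantage over that model, since overlapping edges may be correlated.
The designer also has a harder task, since no word may fail.
Our theorems show that neither difference changes the five regimes.

\subsection{What this means for the model of mathematics}

Theorem~\ref{thm:threshold} gives an exact meaning to the assertion in \cite{ABFM} that superlinear expansion in $F_n$ needs nearly maximal density.
Theorem~\ref{thm:waring} adds a qualification.
Infinite expansion at vanishing density, proved for $A_n$ in \cite[Theorem 3]{ABFM}, occurs in $F_n$ as well, so it cannot by itself distinguish the two monoids.
The absolute number of macros does distinguish them.
By Theorem~\ref{thm:threshold}, superlinear expansion in $F_n$ requires more than $n^\ell/\ell^3$ macros of length $\ell$ for infinitely many $\ell$.

\section{Outlook and Open Questions}\label{sec:outlook}

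First, we have not determined the optimal exponent at density $\beta\ell^{-2}$ for any fixed $\beta$.
Theorem~\ref{thm:square} identifies only its leading behavior as $\beta\to\infty$.

Second, what is the infimum of $\limsup\ell^{1-1/k}\rho(\ell)$ over macro sets with $f_{G'}(k)=\infty$?
Theorem~\ref{thm:waring} shows that it is finite and at least $1/k$.

Finally, our upper bounds use the independence of disjoint substrings, which relations can destroy.
Is there a series criterion for other monoids of exponential growth?

\appendix

\section{Expansion at the Boundary Exponents}\label{sec:appendix}

Two rows of Table~\ref{tab:results} remain.

\begin{theorem}[Density $1/\ell$ gives superexponential expansion]\label{thm:harmonic}
Let $n\ge2$ and $\beta>0$.
Every macro set with $\rho(\ell)\le\beta/\ell$ satisfies $f_{G'}(s)\le(Cs\log s)^s$ for $s\ge2$.
Some such macro set satisfies $f_{G'}(s)\ge(cs\log s)^s$ for all large $s$.
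\end{theorem}

\begin{proof}
\textbf{Upper bound.}
If $1\le r\le f_{G'}(s)$, then \eqref{eq:count} gives $r\le(2+\beta\log r)^s$.
Taking logarithms shows that $\log r=O(s\log s)$.
Substituting this back proves the bound.

\textbf{Lower bound.}
We may assume $\beta\le1$.
Put each word of each length $\ell\ge2$ in a random set $R$, independently, with probability $\beta/(2\ell)$.
We use the standard device of growing neighborhoods from both ends until a single edge joins them.

\medskip
\noindent\textbf{Step 1: words without long repeats.}
Let $r$ be large, and fix $w\in S_r$ with no repeated substring of length $\lceil r^{2/3}\rceil$.
This excludes a fraction at most $r^2n^{-r^{2/3}}$ of $S_r$.
For $y-x\ge r^{2/3}$, call $(x,y)$ an \emph{edge} if $w(x,y]\in R$.
These substrings are distinct, so the edges are independent.

Let $I$ be the set of integers in $[r^{2/3},r^{5/6}]$.
Put $g=\lfloor(\beta/100)\log r\rfloor$ and $q=\lceil2000/\beta\rceil$, and let $t$ be least with $g^t\ge r^{1/2}\log r$.
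For large $r$,
\[
\sum_{\ell\in I}\frac\beta{2\ell}\ge7g,\qquad qg^t\le r^{2/3},\qquad q+tr^{5/6}<r/3.
\]

\medskip
\noindent\textbf{Step 2: growing from one end.}
Starting from $W_0=\{0,\dots,q-1\}$, we seek disjoint sets $W_0,\dots,W_t$ with $|W_i|=qg^i$, such that each point of $W_{i+1}$ is reached from $W_i$ by an edge with length in $I$.
All these sets lie in $[0,r/3)$.

Suppose $W_0,\dots,W_i$ have been found.
The edges leaving $W_i$ have not yet been examined.
For a point $y$, let $\lambda_y$ be the sum of $\beta/(2(y-x))$ over $x\in W_i$ with $y-x\in I$.
Then $\lambda_y\le1$ and $\sum_y\lambda_y\ge7g|W_i|$.
The points $y$ are reached independently, each with probability at least $1-e^{-\lambda_y}\ge\lambda_y/2$.
At most $2|W_i|$ points have already been used, so the expected number of new points reached is at least $(7g-2)|W_i|/2\ge3g|W_i|$.
By the Chernoff bound, fewer than $g|W_i|$ are reached with probability at most $\exp(-3gq/8)\le r^{-6}$.
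Otherwise let $W_{i+1}$ consist of the first $g|W_i|$ of them.

\medskip
\noindent\textbf{Step 3: joining the ends.}
Run the same process backwards from $r$, obtaining $W_t'\subseteq(2r/3,r]$.
The edges from $W_t$ to $W_t'$ are still unexamined, and each has probability at least $\beta/(2r)$.
All are absent with probability at most $\exp(-\frac\beta2\log^2r)$.
So, with probability at least $1-r^{-5}$, the word $w$ is a product of at most $2q$ letters and $2t+1$ elements of $R$, the latter all of length at least $r^{2/3}$.
With $c_1=\beta/200$ and a suitable constant $C_1$,
\[
2q+2t+1\le\psi(r):=\frac{\log r}{\log(c_1\log r)}+C_1.
\]

\medskip
\noindent\textbf{Step 4: naming the exceptions.}
Let $E_r$ be the set of words in $S_r$ with no such factorization.
Then $\E|E_r|\le r^{-4}n^r$ for large $r$.
By Markov's inequality and Borel--Cantelli, almost surely $|E_r|\le r^{-2}n^r$ for all large $r$.
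By Chebyshev's inequality and Borel--Cantelli, almost surely $|R\cap S_r|\le3\beta n^r/(4r)$ for all large $r$.
Fix such an $R$.
Let $M$ consist of the words of length at least $\ell_0$ in $R\cup\bigcup_rE_r$, with $\ell_0$ so large that $\rho(\ell)\le\beta/\ell$ for all $\ell$.

Every word of length $r\ge\ell_0^{3/2}$ now has cost at most $\psi(r)$.
Since $\psi$ is eventually increasing and unbounded, $D(r)\le\psi(r)$ for large $r$.
Take $c=c_1/4$ and $r=\lfloor(cs\log s)^s\rfloor$.
For large $s$ we have $\log r\ge\frac12s\log s$, and so
\[
\psi(r)\le s\,\frac{\log(cs\log s)}{\log(2cs\log s)}+C_1\le s.
\]
Thus $f_{G'}(s)\ge r$, and decreasing $c$ absorbs the rounding.
\end{proof}

At $\alpha=2$, the factor $u$ lost in \eqref{eq:rec} is too large to give a polynomial bound.
We avoid it by tracking a crossing probability along with $V$.

\begin{theorem}[Density $1/\ell^2$ gives polynomial expansion]\label{thm:square}
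Let $n\ge2$ and $\beta>0$, and consider macro sets with $\rho(\ell)\le\beta\ell^{-2}$.
\begin{enumerate}
\item[(a)] If $\gamma\ge30$ is an integer with $4^\gamma\ge1600\gamma^2\beta$, then all of them satisfy
\[
f_{G'}(s)\le100\gamma(s+1)^\gamma\qquad(s\ge1).
\]
\item[(b)] One of them satisfies $f_{G'}(s)\ge cs^{\gamma'}$ for all $s\ge1$, where $\gamma'=1+\min\{\beta,1\}/1500$. If $\beta\ge4096$, one can take $\gamma'=\frac12\log_2\beta-4$.
\end{enumerate}
In particular, both exponents can be taken to be $(\frac12+o(1))\log_2\beta$ as $\beta\to\infty$.
\end{theorem}

\begin{proof}
\textbf{Lower bounds.}
For the first bound we may assume $\beta\le1$.
Apply the construction of Theorem~\ref{thm:threshold} with $\delta(\ell)=\beta\ell^{-2}$.
Then $\sigma_j\ge\beta/2$, so $\pi_j\ge\beta/25$ for large $j$, and $\mu_j=O(e^{-\beta j/150})$.
We may let $J$ contain all large $j$, with $L_j=2^{4j}$.
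Choosing $j=\lfloor\frac15\log_2r\rfloor$ in \eqref{eq:worst} gives $D(r)=O(r^{1-\beta/1500})$, which implies the bound.
For $\beta\ge4096$, iterating Lemma~\ref{lem:split} gives $D\bigl((\sqrt\beta/16)^i\bigr)=O(2^i)$, which implies the second bound.

\textbf{Upper bound.}
Put $K=25\gamma$.
The hypotheses on $\gamma$ give
\begin{equation}\label{eq:gamma}
4^\gamma\ge64\gamma K\beta,\qquad(3/2)^\gamma\ge4\gamma K.
\end{equation}
For an integer $u\ge1$ write $L=u^\gamma$.
Call an interval $[x,x+KL]$ \emph{$u$-crossed} if $d_L(i,j)<u$ for some $i\in[x,x+L)$ and $j\in(x+KL-L,x+KL]$.
This event depends only on $X(x,x+KL]$.
Let $p(u)$ be its probability.

Say that a path \emph{spans} an interval if it starts at or before the left end and finishes at or after the right end.
We will use the following observation twice.
If a path with steps of length at most $L$ spans an interval of length $KL$ that is not $u$-crossed, then at least $u$ of its steps lie inside that interval.
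To see this, take $i$ and $j$ to be its first and last points in the interval.

We prove by induction on $u$ that
\begin{equation}\label{eq:induct}
p(u)\le\tfrac14\qquad\text{and}\qquad V(u)\le4Ku^\gamma.
\end{equation}
By \eqref{eq:fV}, this gives (a).
Assume \eqref{eq:induct} for all smaller positive integers.
A crossing needs more than $K-2$ steps, so $p(u)=0$ if $u<K$.
In Steps 1--3 we therefore assume $u\ge K$, and set
\[
u'=\lceil u/2\rceil,\qquad u''=\lceil u/16\rceil,\qquad L'=(u')^\gamma,\qquad P=KL'.
\]
Then $u''\le u'/4$ and $(3/2)^\gamma\le L/L'\le2^\gamma$.
By \eqref{eq:gamma}, $L\ge4\gamma P$.

\medskip
\noindent\textbf{Step 1: short steps do not travel far.}
A \emph{run} is a path of fewer than $u$ steps, possibly none, each of length at most $L'$.
An interval of length $x$ contains $N=\lfloor x/P\rfloor$ consecutive blocks of length $P$.
If a run spans it, at most one block fails to be $u'$-crossed, because $2u'\ge u$.
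The blocks are independent, so for $N\ge1$ this has probability at most $N4^{-(N-1)}\le2^{1-N}$.
Thus, for every $x\ge0$, a given interval of length $x$ is spanned by a run with probability at most
\[
\tau(x):=4\cdot2^{-x/P}.
\]
Since $L\ge10P$, we have $e^{x/L}\tau(x)\le4e^{-x/(2P)}$.

\medskip
\noindent\textbf{Step 2: weights of the pieces.}
Consider a path showing that $[0,KL]$ is $u$-crossed.
Call its steps of length greater than $L'$ \emph{long}, and suppose for now that it has at least one.
The long steps divide it into an initial run, some interior runs, and a final run.
Call an interior run \emph{light} if it has fewer than $u''$ steps, and \emph{heavy} otherwise.
At most $15$ are heavy.

Weight a piece of length $x$ by $e^{x/L}$.
By Step 1 and the bound on $V(u'')$, the total weights for a long step, a heavy run and a light run are at most, respectively,
\begin{align*}
Z&:=\sum_{L'<\ell\le L}e^{\ell/L}\rho(\ell)\le3\beta/L',\\
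H&:=\sum_{x\ge0}e^{x/L}\Pr\bigl(d_{L'}(0,x)<u\bigr)\le4+8P\le12P,\\
\Lambda&:=\sum_{x\ge0}e^{x/L}\Pr\bigl(d_{L'}(0,x)<u''\bigr)\le eV(u'')+8Pe^{-L/(2P)}\le20\cdot4^{-\gamma}P.
\end{align*}
In the last line we split the sum at $x=L$.
By \eqref{eq:gamma},
\begin{equation}\label{eq:subcritical}
Z\Lambda+4^{-\gamma}ZH\le96K\beta4^{-\gamma}\le\tfrac12.
\end{equation}

Let $\eta(x)$ be the probability that some run starts in $[0,L)$ and ends at $x$.
This event depends only on $X(0,x]$.
We have $\eta(x)\le1$ for $x\le L$, and $\eta(x)\le\tau(x-L)$ for $x>L$.
Hence
\[
\sum_{x\ge0}e^{x/L}\eta(x)\le e(L+1)+8eP\le8L,\qquad\sup_xe^{x/L}\eta(x)\le4e<11.
\]
The same estimates hold for the probability that some run starts at $KL-x$ and ends in $(KL-L,KL]$, an event depending only on $X(KL-x,KL]$.

\medskip
\noindent\textbf{Step 3: the crossing probability.}
Fix the endpoints of the long steps and the type, light or heavy, of each interior run.
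These endpoints cut $[0,KL]$ into pieces with disjoint sets of letters, so the corresponding events in Step 2 are independent.
The weights of the pieces multiply to $e^K$.
Now sum over all choices, using the bound $8L$ for the first piece and the supremum $11$ for the last.
Since at most $15$ runs are heavy, we may attach a factor $4^{-\gamma}$ to each heavy run at an overall price of $4^{15\gamma}$.
By \eqref{eq:subcritical}, a crossing with a long step has probability at most
\begin{align*}
e^{-K}\cdot8L\cdot Z\cdot11\cdot4^{15\gamma}\sum_{N\ge0}\bigl(Z\Lambda+4^{-\gamma}ZH\bigr)^N
&\le528\beta\,2^\gamma4^{15\gamma}e^{-25\gamma}\\
&\le4^{17\gamma}e^{-25\gamma}\le e^{-\gamma}.
\end{align*}
Here $N$ counts the interior runs.
A crossing without long steps is a run spanning $[L,2L]$, which has probability at most $\tau(L)\le4\cdot2^{-4\gamma}$.
Together these give $p(u)\le1/4$.

\medskip
\noindent\textbf{Step 4: the bound on $V(u)$.}
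We now know that $p(u)\le1/4$, whether or not $u\ge K$.
If $d_L(0,r)<u$, then $\lfloor r/(KL)\rfloor$ consecutive blocks of length $KL$ are all $u$-crossed.
Therefore
\[
V_L(u)\le\sum_{r\ge0}4^{-\lfloor r/(KL)\rfloor}\le2KL.
\]
Split the last sum in Lemma~\ref{lem:cut} into the ranges $(t-1)u/\gamma<i\le tu/\gamma$, for $t=1,\dots,\gamma$.
In the $t$-th range $j\le(\gamma+1-t)u/\gamma$, and both indices are less than $u$.
By the induction hypothesis, this range contributes at most
\[
16K^2\Bigl(\frac{t(\gamma+1-t)}{\gamma^2}\Bigr)^\gamma L^2
\le16K^2\,4^{-\gamma}\Bigl(1+\frac1\gamma\Bigr)^{2\gamma}L^2
\le128K^24^{-\gamma}L^2.
\]
Since $\sum_{\ell>L}\rho(\ell)\le\beta/L$, Lemma~\ref{lem:cut} and \eqref{eq:gamma} give
\[
V(u)\le2KL+128\gamma K^2\beta4^{-\gamma}L\le4KL.
\]
This completes the induction.
\end{proof}

\end{document}
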